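# How Much Do Widely Scattered Outliers Help? Minimax Bounds for a Gaussian Class Mean under Noisy Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

The analysis of the robust generative classifier of Lee et al. (2019) assumes that mislabeled features are more widely scattered than clean ones. We study how much any estimator can gain from this assumption. Clean features follow $\mathcal N(\mu,I_d)$, and a fixed fraction $\delta\ne1/2$ of the $n$ samples are Gaussian outliers with arbitrary centers and covariance $(1+s)I_d$. Both $\delta$ and $s\in[0,1]$ are known. We prove a minimax lower bound for estimating $\mu$ in every dimension, and match it up to constants in the exponent when $n\ge d^2$. For $\log n\le d\le\sqrt n$, scatter starts to help when $s\sqrt d$ is of order $(\log n)^{-3/2}$, and gives the clean-data rate only from order $\sqrt{\log n}$. At $s=d^{-1/2}$, the optimal error in this range is $\exp(-\Theta(\log^{3/4}n))$. For fixed $d$ and $s=t/\log n$, we also find the exact limiting breakdown point: the critical noise odds $\delta/(1-\delta)$ equal $\mathbb E\cosh(\sqrt t\,\|Z\|)$, where $Z\sim\mathcal N(0,I_d)$.

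## 1. Introduction

A network trained on noisy labels can still produce useful features. The Robust Generative classifier (RoG) of Lee et al. (2019) exploits this by fitting a Gaussian to each class with the minimum covariance determinant (MCD) estimator. Its theoretical support rests on the assumption that outliers have larger variance than clean samples, $\sigma^2<\sigma_{\tt out}^2$. Their Theorem 1 asserts that, together with their other assumptions, any such gap makes MCD recover the class means in the limit. They leave the relaxation of the assumptions to future work.

That assertion needs correcting, because MCD is inconsistent even with a single Gaussian outlier component (Proposition 1). The underlying question remains: what is a variance gap worth to the *best* estimator? Mislabeled samples come from many classes, and possibly from outside the label set, so we allow them arbitrary centers. We write $s=\sigma_{\tt out}^2/\sigma^2-1$ for their excess scatter around these centers.

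Our main contribution is a lower bound for all estimators in this model. For $s\le1$ and $n\ge d^2$, it is matched up to constants in the exponent (Theorem 1). It comes from outliers that imitate a cluster *tighter than each of their own components*. A positive mixture cannot do this. A signed mixture can do it approximately, and its two parts can be assigned to two competing hypotheses. The total mass that the imitation requires determines both the optimal error and the tolerable noise level.

In particular, a vanishing gap can change the problem substantially. Without a gap, error $\varepsilon$ requires $\log n\gtrsim\varepsilon^{-2}$ (Kotekal & Gao, 2024). With $s=d^{-1/2}$ and $\log n\le d\le\sqrt n$, the optimal error instead satisfies
$$\log n\asymp\log^{4/3}(1/\varepsilon).$$
This is far fewer samples, but still more than any polynomial in $1/\varepsilon$.

Finally, the experiments of Lee et al. include 60% noise, beyond the classical breakdown point of one half. Theorem 1 determines the order of the scatter needed to tolerate such a majority of outliers. Theorem 2 gives the exact constant in fixed dimension.

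## 2. Related work

Arbitrary contamination forces an error of order $\delta$ at every sample size (Chen et al., 2018). Consistency becomes possible under mean-shift contamination, which is our case $s=0$. Jin & Cai (2007) introduced Fourier estimators for this setting, allowing non-null variances above the null variance. Cai & Jin (2010) obtained logarithmic minimax rates in one dimension when the characteristic function of the shifts decays polynomially, a condition that also permits $\delta>1/2$. For arbitrary shifts and fixed $\delta<1/2$, Kotekal & Gao (2024) proved the rate $(\log n)^{-1/2}$. Diakonikolas et al. (2025) gave an efficient multivariate estimator using $\tilde O(d/\varepsilon^{2+o(1)}+2^{O(1/\varepsilon^2)})$ samples. Their guarantee applies to outliers with larger variance, but does not improve with the gap. Diakonikolas et al. (2026) and Kalavasis et al. (2026) treat other noise laws shared by inliers and outliers. To our knowledge, neither the joint dependence on $(n,d,s)$ nor the breakdown threshold was known.

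The closest work in technique is Carpentier et al. (2021), who obtain the rate $(\log n)^{-3/2}$ for univariate, one-sided shifts. We borrow their composition of a Chebyshev polynomial with an exponential. We apply it to Gaussian radial weights of the kind used by Diakonikolas et al. (2025). Moment matching by duality and its Hermite analysis are established tools (Lepski et al., 1999; Cai & Low, 2011), as are median-of-means tournaments (Lugosi & Mendelson, 2019). Our construction matches the formal moments of a Gaussian with *negative* variance, using spheres whose radii depend on both $d$ and $n$.

## 3. Limits of Robust Inference under Scattered Outliers

This section defines the model and states the two main results. Their proofs are in the supplementary material.

### 3.1. Scattered Outliers and the Minimax Error

Like the MCD step of RoG, we consider one class at a time. After rescaling so that $\sigma=1$, its $n$ training features are independent draws from
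$$P_{\mu,\nu}=(1-\delta)\,\mathcal N(\mu,I_d)+\delta\,\nu*\mathcal N(0,(1+s)I_d).\tag{1}$$
The mean $\mu\in\mathbb R^d$ and the distribution $\nu$ of outlier centers are unknown and unrestricted. The parameters $\delta\in(0,1)$ and $s\ge0$ are known. With $\|\cdot\|$ the Euclidean norm, the minimax error is
$$R=\inf\Big\{r:\ \text{some }\widehat\mu\text{ satisfies }\sup_{\mu,\nu}P_{\mu,\nu}^{\otimes n}(\|\widehat\mu-\mu\|>r)\le\tfrac14\Big\},$$
where $\inf\emptyset=\infty$. Define
$$\omega=\frac{\delta}{1-\delta},\qquad L=\log n,\qquad A=\frac{s\,d\,L^{3/2}}{\sqrt{L+d}},\qquad \Lambda=sL+\min\{A,\sqrt A\}.$$

**Theorem 1.** *There are absolute constants $c,C>0$, and positive constants $c_\delta,C_\delta,n_\delta$ depending only on $\delta$, such that the following holds for $0\le s\le1$, $d\ge1$ and $n\ge n_\delta$.*

*(a) Lower bound. We have*
$$R\ge c_\delta\Big(\sqrt{d/n}+e^{-C\Lambda}/\sqrt L\Big).\tag{2}$$
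*Moreover, $R=\infty$ if $\Lambda\le c\log\omega$.*

*(b) Upper bound. Assume also that $n\ge d^2$, $\delta\ne1/2$ and $\Lambda\ge C\log\omega$. Then*
$$R\le C_\delta\Big(\sqrt{d/n}+e^{-c\Lambda}/\sqrt L\Big).\tag{3}$$
*The second term can be dropped if $s^2d\ge625L$.*

The condition $\Lambda\ge C\log\omega$ is automatic for $\delta<1/2$. The proof shows that scatter effectively divides the noise odds $\omega$ by $e^{\Theta(\Lambda)}$ until the clean-data rate is reached. Table 1 lists the resulting regimes in high dimension.

| Scatter $\theta=s\sqrt d$ | Minimax error, up to factors depending on $\delta$ |
|---|---|
| $\theta\le L^{-3/2}$ | $L^{-1/2}$ |
| $L^{-3/2}\le\theta\le\sqrt L$ | $L^{-1/2}\exp\big(-\Theta(\sqrt\theta\,L^{3/4})\big)$ |
| $\theta\ge25\sqrt L$ | $\sqrt{d/n}$ |

*Table 1. Theorem 1 for fixed $\delta<1/2$, $s\le 1$ and $L\le d\le\sqrt n$.*

In the same range of $d$, a fixed $\delta>1/2$ gives a transition from infinite to vanishing error at $\theta$ of order $L^{-3/2}$.

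One heuristic for the exponent $3/2$ is that scatter shifts the standardized squared distance from $\mu$ upward by order $\theta$. This resembles the one-sided model of Carpentier et al. The lower bound shows that using the full feature vector cannot improve the order of this threshold.

### 3.2. Exact Breakdown Point

For $Z\sim\mathcal N(0,I_d)$, let
$$M_d(t)=\mathbb E\cosh(\sqrt t\,\|Z\|).$$
For example, $M_1(t)=e^{t/2}$ and $M_3(t)=(1+t)e^{t/2}$.

**Theorem 2.** *Fix $d\ge1$, $\delta\in(0,1)$ and $t\ge0$, and let $s=t/\log n$.*

*(a) If $\omega>M_d(t)$, then $R=\infty$ for all large $n$.*

*(b) If $\omega<M_d(t)$, then $R=\Theta((\log n)^{-1/2})$, with constants depending on $d,\delta,t$.*

Thus the critical noise fraction is $M_d(t)/(1+M_d(t))$. In one dimension, the threshold for tolerating 60% noise is $s=2\log(3/2)/\log n$. Both halves of the proof are built on the extremal role of the cosine among bounded band-limited functions (see Boas, 1954).

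## 4. Consequences for Generative Classifiers

### 4.1. The Assumptions of RoG

Lee et al. state their assumptions $(\mathcal A1)$ and $(\mathcal A3)$ through means and covariances. The hard instances for Theorem 1 can be made to satisfy them exactly. These instances have compactly supported $\nu$. Mixing $\nu$ with a suitable Gaussian of weight $n^{-2}$ gives the outliers any prescribed mean and covariance $\sigma_{\tt out}^2I$, for any sufficiently large $\sigma_{\tt out}$. The law of the sample changes by at most $1/n$ in total variation, so the lower bounds persist.

This also explains why (1) places the extra scatter on every outlier. A large overall covariance can be produced by points that almost never appear. Our lower bounds do use many outlier centers, and we do not claim them for a single Gaussian outlier component.

### 4.2. The MCD Estimator

A single component already prevents MCD from being consistent.

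**Proposition 1.** *Fix $d$, $s\ge0$ and $\delta,\alpha\in(0,1)$. Let $\nu$ be the point mass at some $a\ne\mu$. Let $\widehat\mu_n$ be the exact MCD mean with subset size $K_n$, where $K_n/n\to\alpha$. Then $\liminf_n\|\widehat\mu_n-\mu\|>0$ almost surely.*

Such bias is expected from the influence function of MCD (Croux & Haesbroeck, 1999). We record it because, for $s>0$ and $\alpha<1-\delta$, it contradicts the first limit in Theorem 1 of Lee et al. Their proof applies the law of large numbers to a subset chosen after seeing the data. Their empirical findings are unaffected.

### 4.3. Classification Error

**Corollary 1.** *Assume $0\le s\le1$, $s^2d\le L$ and $n\ge n_\delta$. Consider two equally likely classes with clean laws $\mathcal N(\mu,I)$ and $\mathcal N(2e_1,I)$. The second law is known, and the first class has $n$ training samples from (1). For every learning rule, there are $\nu$ and $\|\mu\|\le1$ for which its clean test error exceeds the Bayes error by at least $c_\delta e^{-2C\Lambda}/L$, with probability at least $3/8$.*

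The bound covers every classifier learned from these samples, including ensembles.

## 5. Conclusion

We quantified the value of widely scattered outliers for estimating a Gaussian class mean. Scatter discounts the noise odds, and our lower bounds limit the discount available to any estimator. The estimators that match these bounds use known $\delta$, $s$ and clean covariance, and take time exponential in $d$. Efficient adaptive estimators, and the exact constant in the high-dimensional exponent, are not addressed here.

# Supplementary Material

## A. Preliminaries

**Notation.** Put $\rho=1+s$ and $\gamma=\mathcal N(0,\rho I)$. The vector $Z$ is standard Gaussian, and $\Theta$ is an independent uniform unit vector, in the dimension given by the context. A signed measure has Jordan decomposition $\zeta=\zeta^+-\zeta^-$ and total variation norm $\|\zeta\|_1$. Its translate by $y$ is $\zeta_y$. Throughout Appendix B, $s\le1$ and $n$ is large enough in terms of $\delta$.

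**Two-point bound.** If the $n$-fold products of $P_{\mu,\nu}$ and $P_{\mu',\nu'}$ have total variation distance below $1/2$, then $R\ge\|\mu-\mu'\|/2$. Otherwise, an estimator would give a test with both error probabilities at most $1/4$.

**Size of $\Lambda$.** We always have $A\le s\sqrt d\,L^{3/2}$. If $s^2d\ge L$ and $s\le 1$, then $d\ge L$ and $A\ge L^2/\sqrt2$. Hence, for $s\le1$ and $L\ge2$,
$$s^2d\le625L\ \Rightarrow\ \Lambda\le6L,\qquad s^2d\ge L\ \Rightarrow\ \Lambda\ge L/2.\tag{4}$$

**Size of $M_m$.** In dimension $m$,
$$\log M_m(t)\le\min\{tm/2,\ \sqrt{tm}+t/2\}.\tag{5}$$
The first bound follows from $\mathbb E\|Z\|^{2j}\le m^j(2j-1)!!$. The second is Gaussian concentration for $\|Z\|$.

**Polynomial growth.** The Chebyshev polynomial $T_k$ satisfies $T_k(1+2y^2)=\cosh(2k\operatorname{arsinh}y)$. Its extremal property shows that a polynomial $q$ of degree at most $k$, with $|q|\le1$ on $[0,b^2]$, satisfies
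$$|q(-y^2)|\le T_k(1+2y^2/b^2)\le\cosh(2ky/b),\qquad y\in\mathbb R.\tag{6}$$
Bernstein's growth bound shows that a polynomial $p$ of degree at most $2k$, with $|p|\le1$ on $[-b,b]$, satisfies
$$|p(w)|\le\Big(|w|/b+\sqrt{1+|w|^2/b^2}\Big)^{2k}\le e^{2k|w|/b},\qquad w\in\mathbb C.\tag{7}$$

## B. Proof of Theorem 1

We derive the two bounds from three lemmas, and then prove the lemmas.

### B.1. Proof of the lower bound

The first lemma imitates a clean Gaussian, or a small displacement of it, by a signed mixture of outlier components.

**Lemma 1.** *There is an absolute constant $C_1\ge1$ such that the following holds when $s^2d\le L$.*

*(i) Some compactly supported signed measure $\zeta$ satisfies $\|\zeta\|_1\le e^{C_1\Lambda}$ and*
$$\|\mathcal N(0,I)-\zeta*\gamma\|_1\le n^{-2}(1+\|\zeta\|_1).$$

*(ii) For $0<\varepsilon\le1/(30\sqrt L)$, some compactly supported signed measure $\tau$ satisfies $\tau(\mathbb R^d)=0$, $\|\tau\|_1\le C_1\varepsilon\sqrt L\,e^{C_1\Lambda}$ and*
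$$\|\mathcal N(\varepsilon e_1,I)-\mathcal N(-\varepsilon e_1,I)-\tau*\gamma\|_1\le n^{-2}(5+\|\tau\|_1).$$

For fixed $\nu$, a sample from (1) can be simulated from $n$ clean observations. The usual Gaussian lower bound therefore gives $R\gtrsim\sqrt{d/n}$.

If $s^2d>L$, then (4) gives $e^{-C_1\Lambda}\le n^{-1/2}$, which proves (2). In this case $\Lambda\le c\log\omega$ is impossible for large $n$. So assume $s^2d\le L$.

**The bound (2).** Apply Lemma 1(ii) with
$$\varepsilon=\min\{1/30,\ \omega/C_1\}\,e^{-C_1\Lambda}/\sqrt L,\tag{8}$$
so that $\|\tau\|_1\le\omega$. The measures $\tau^-/\omega$ and $\tau^+/\omega$ have equal mass, at most $1/2$. Complete them to probability measures $\nu_+$ and $\nu_-$, respectively, by adding the same mass at the origin. Since $\delta/\omega=1-\delta$,
$$P_{\varepsilon e_1,\nu_+}-P_{-\varepsilon e_1,\nu_-}=(1-\delta)\big[\mathcal N(\varepsilon e_1,I)-\mathcal N(-\varepsilon e_1,I)-\tau*\gamma\big].$$
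The $n$-fold products have total variation distance at most $(5+\omega)/n\le1/4$. Hence $R\ge\varepsilon$, and (2) follows.

**Infinite error.** Let $\zeta$ be any signed measure with $\|\zeta\|_1\le\omega$, and put $D=\mathcal N(0,I)-\zeta*\gamma$. For $y\in\mathbb R^d$ and a probability measure $Q$, define
$$\nu=\frac{\zeta^-+\zeta^+_y}{\omega}+\Big(1-\frac{\|\zeta\|_1}{\omega}\Big)Q,\qquad
\nu'=\frac{\zeta^++\zeta^-_y}{\omega}+\Big(1-\frac{\|\zeta\|_1}{\omega}\Big)Q.$$
Both are probability measures, and
$$P_{0,\nu}-P_{y,\nu'}=(1-\delta)(D-D_y).\tag{9}$$
If $C_1\Lambda\le\log\omega$, take $\zeta$ from Lemma 1(i) and let $Q$ be a point mass. The products then have total variation distance at most $(1+\omega)/n$ for every $y$. Thus $R=\infty$. ∎

### B.2. Proof of the upper bound

The next lemma gives a weight whose expectation is bounded on every outlier component and large on a centered clean component.

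**Lemma 2.** *Assume $s^2d\le L$. There is a radial function $g$ on $\mathbb R^{d-1}$ such that, for all $a$ and $v\in\{1,\rho\}$,*
$$|\mathbb Eg(a+\sqrt\rho Z)|\le1,\qquad \mathbb Eg(a+\sqrt vZ)^2\le n^{0.06}.$$
*Moreover, $\Gamma=\mathbb Eg(Z)$ satisfies $\Gamma\ge1$ and $e^{sL/180}\,\Gamma\ge e^{c_1\Lambda}$, where $c_1>0$ is absolute.*

The last lemma turns pairwise tests into an estimator.

**Lemma 3.** *Let $n\ge\max\{d^2,n_\delta\}$. Suppose that for each pair with $\|y-y'\|\ge\varepsilon$ there is a function $G_{y,y'}=-G_{y',y}$ such that, for all $\mu,\nu$,*
$$\mathbb E_{y,\nu}G_{y,y'}\ge\beta>0,\qquad\mathbb E_{\mu,\nu}G_{y,y'}^2\le W.$$
*There is an absolute $C_2$ such that, if $n\beta^2\ge C_2WdL$, some estimator has error at most $\varepsilon+1/n$ with probability at least $7/8$, for all $\mu,\nu$.*

**The case $s^2d\le L$.** For $y\ne y'$, put $r=\|y-y'\|$, $u=(y-y')/r$ and $o=(y+y')/2$. Let $\Pi$ be the projection onto $u^\perp$, and let $F_0=\sqrt{L/10}$.

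Choose a frequency $F$ as follows. If $r<\pi/F_0$, take $F=F_0$. Otherwise take the largest odd multiple of $\pi/r$ not exceeding $F_0$. In both cases,
$$F_0/3\le F\le F_0,\qquad|\sin(Fr/2)|\ge\min\{1,F_0r/\pi\}.$$
Define the antisymmetric test
$$G_{y,y'}(x)=\frac{\operatorname{sign}(\sin(Fr/2))\,e^{F^2/2}}{(1-\delta)\Gamma}\,\sin\big(F\langle u,x-o\rangle\big)\,g\big(\Pi(x-o)\big).$$
Under each spherical Gaussian component, the last two factors are independent. The clean part of $P_{y,\nu}$ contributes $|\sin(Fr/2)|$ to the mean. The outliers contribute at most $\omega e^{-sF^2/2}/\Gamma$ in absolute value. Since $F^2/2\ge L/180$,
$$\mathbb E_{y,\nu}G_{y,y'}\ge\min\{1,F_0r/\pi\}-\omega e^{-c_1\Lambda}.$$
All second moments are at most $W=n^{0.16}/(1-\delta)^2$.

Take $\beta=n^{-1/8}$. Since $d\le\sqrt n$, we have $n\beta^2\ge C_2WdL$ for large $n$. Whenever $\omega e^{-c_1\Lambda}+\beta\le1$, Lemma 3 applies with $\varepsilon=\pi(\omega e^{-c_1\Lambda}+\beta)/F_0$. It gives
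$$\|\widehat\mu-\mu\|\lesssim\big(\omega e^{-c_1\Lambda}+n^{-1/8}\big)/\sqrt L\quad\text{with probability at least }7/8.\tag{10}$$
For $C\ge2/c_1$, the hypotheses of the theorem imply $\omega e^{-c_1\Lambda}\le\min\{\omega,1/\omega\}<1$, so (10) applies for large $n$. By (4), $n^{-1/8}\le e^{-\Lambda/48}$. This proves (3).

**The case $s^2d>L$.** Put $s'=\sqrt{L/d}<s$. Replacing $\nu$ by $\nu*\mathcal N(0,(s-s')I)$ shows that the data also follow (1) with scatter $s'$. By (4), the corresponding value of $\Lambda$ is at least $L/2$. Thus (10) gives an estimator $\widetilde\mu$ with error at most $C_\delta n^{-c_2}/\sqrt L$, with probability at least $7/8$, where $c_2>0$ is absolute. If $s^2d\le625L$, then $\Lambda\le6L$ and (3) follows.

Suppose finally that $s^2d\ge625L$. Gaussian concentration gives
$$\mathbb P\big(|\|Z\|-\sqrt d|>3\sqrt L\big)\le2n^{-2}.$$
By Anderson's inequality, moving the center of a spherical Gaussian away from $\mu$ cannot increase the probability of a ball centered at $\mu$. Hence, with probability at least $1-2/n$, all clean points are within $\sqrt d+3\sqrt L$ of $\mu$, and all outliers are at distance at least
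$$\sqrt\rho\,(\sqrt d-3\sqrt L)\ge\sqrt d+0.4s\sqrt d-3\sqrt{2L}>\sqrt d+5\sqrt L.$$
If also $\|\widetilde\mu-\mu\|\le\sqrt L$, the ball of radius $\sqrt d+4\sqrt L$ around $\widetilde\mu$ contains exactly the clean points. Output the average of the points in this ball.

The average of the clean points has error at most $C_\delta\sqrt{d/n}$ with probability at least $15/16$. The total failure probability is at most $1/8+2/n+1/16\le1/4$. ∎

### B.3. Proof of Lemma 1

Put $k=\lceil10L\rceil\le11L$ and $r=3/(2\rho)$. Then $r\le3/2$ and $rs\le3/4$.

**Step 1: from moments to total variation.** For a real power series $B(z)=\sum_\alpha b_\alpha z^\alpha$ and $v>0$, define
$$\|B\|_{(v)}^2=\sum_\alpha\alpha!\,b_\alpha^2\,v^{|\alpha|}=\mathbb E|B(\sqrt v\,\Xi)|^2,$$
where $\Xi$ is a standard complex Gaussian vector. For a signed measure $D$ with $dD/d\gamma\in L^2(\gamma)$, let
$$B_D(z)=\int e^{z^\top x-\rho z^\top z/2}\,dD(x).$$
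The integrand generates the Hermite polynomials for $\gamma$, whose squared norms are $\alpha!\rho^{|\alpha|}$. Parseval's identity gives $\|dD/d\gamma\|_{L^2(\gamma)}=\|B_D\|_{(1/\rho)}$. If $B_D$ has no terms of degree at most $2k$, Cauchy–Schwarz therefore yields
$$\|D\|_1\le\|B_D\|_{(1/\rho)}\le(2/3)^k\|B_D\|_{(r)}\le e^{-0.4k}\|B_D\|_{(r)}.\tag{11}$$

We need two kinds of measures, both with densities in $L^2(\gamma)$. For $\mathcal N(\mu,I)$, the series is $B(z)=e^{\mu^\top z-sz^\top z/2}$. Integrating over the real and imaginary parts of $\Xi$ gives
$$\|B\|_{(r)}^2=(1-r^2s^2)^{-d/2}\,e^{r\|\mu\|^2/(1+rs)}\le e^{3s^2d+1.5\|\mu\|^2}.\tag{12}$$
For a compactly supported signed measure $\zeta$,
$$B_{\zeta*\gamma}(z)=\int e^{z^\top a}\,d\zeta(a),\qquad\|B_{\zeta*\gamma}\|_{(r)}^2=\iint e^{r\langle a,a'\rangle}\,d\zeta(a)\,d\zeta(a').\tag{13}$$

**Step 2: a Gaussian with negative variance.** Let $1\le m\le d$ and $b^2=\sqrt{k(k+m)}/16$. Consider polynomials $q$ of degree at most $k$, with the supremum norm on $[0,b^2]$. For $Z$ in $\mathbb R^m$, (6) shows that the functional $q\mapsto\mathbb Eq(-s\|Z\|^2)$ has norm at most $M_m(t)$, where
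$$t=\frac{4k^2s}{b^2}=\frac{64sk^{3/2}}{\sqrt{k+m}}.$$
By the Hahn–Banach and Riesz theorems, the functional is represented by a signed measure on $[0,b^2]$ of the same norm. Spread its mass at $v$ uniformly over the sphere of radius $\sqrt v$ in $\mathbb R^m$. Call the result $\zeta^{(m)}$.

We have $t\lesssim sL$. Since $m/\sqrt{k+m}$ increases with $m$, we also have $tm\lesssim A$. Thus (5) gives
$$\|\zeta^{(m)}\|_1\le e^{C_0\Lambda}\tag{14}$$
for an absolute constant $C_0$.

The odd moments of $\zeta^{(m)}$ vanish. For $j\le k$,
$$\int(z^\top a)^{2j}\,d\zeta^{(m)}(a)=(-s)^j\,\mathbb E\|Z\|^{2j}\,\mathbb E(z^\top\Theta)^{2j}=(-s)^j\,\mathbb E(z^\top Z)^{2j}.$$
So its Laplace transform agrees with $e^{-sz^\top z/2}$ through degree $2k$.

For $v\ge0$, we have $\mathbb Ee^{v\Theta_1}\le\exp(\min\{v,v^2/(2m)\})$. If $m\le k$, then $rb^2\le0.14k$. If $m\ge k$, then $r^2b^4/(2m)\le0.01k$. Conditioning on the two radii gives, in either case,
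$$\iint e^{r\langle a,a'\rangle}\,d\zeta^{(m)}(a)\,d\zeta^{(m)}(a')\le e^{0.14k}\|\zeta^{(m)}\|_1^2.\tag{15}$$

Take $\zeta=\zeta^{(d)}$. By (11)–(13), (15) and $s^2d\le L$,
$$\|\mathcal N(0,I)-\zeta*\gamma\|_1\le e^{-0.4k}\big(e^{1.5L}+e^{0.07k}\|\zeta\|_1\big)\le n^{-2}(1+\|\zeta\|_1).$$
Together with (14), this proves (i).

**Step 3: a small displacement.** Let $b_1=\sqrt k/4$ and $\ell=2k/b_1=8\sqrt k$, so that $\ell\varepsilon\le1$. Suppose $p$ has degree at most $2k$ and $|p|\le1$ on $[-b_1,b_1]$. By (7) and Cauchy's estimate on a circle of radius $1/\ell$, we have $|p'(w)|\le\ell e^{1+\ell|w|}$. Hence the real functional
$$p\mapsto\mathbb E\big[p(\varepsilon+i\sqrt sZ_1)-p(-\varepsilon+i\sqrt sZ_1)\big]$$
has norm at most
$$2e^2\varepsilon\ell\,\mathbb Ee^{\ell\sqrt s|Z_1|}\le4e^2\varepsilon\ell\,e^{32sk}.$$
Represent it by a signed measure $\kappa$ on $[-b_1,b_1]$ of the same norm. Then $\kappa(\mathbb R)=0$, and the Laplace transform of $\kappa$ agrees with $2\sinh(\varepsilon z_1)e^{-sz_1^2/2}$ through degree $2k$.

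Take $\tau=\kappa\otimes\zeta^{(d-1)}$, or $\tau=\kappa$ if $d=1$. The stated bound on $\|\tau\|_1$ follows from (14) and $sk\le11\Lambda$. For
$$D=\mathcal N(\varepsilon e_1,I)-\mathcal N(-\varepsilon e_1,I)-\tau*\gamma,$$
the series $B_D$ vanishes through total degree $2k$. For $\tau$, the double integral in (13) factors. Since $rb_1^2\le0.1k$, (15) gives $\|B_{\tau*\gamma}\|_{(r)}\le e^{0.12k}\|\tau\|_1$. Finally, (11) and (12) give
$$\|D\|_1\le e^{-0.4k}\big(2e^{0.75+1.5L}+e^{0.12k}\|\tau\|_1\big)\le n^{-2}(5+\|\tau\|_1).$$
This proves (ii). ∎

### B.4. Proof of Lemma 2

If $d=1$, then $\Lambda\le2sL$, and $g=1$ works. Otherwise put
$$m=d-1,\qquad k=\lfloor L/100\rfloor\ge L/200,\qquad\lambda=\frac1{100k}\sqrt{\frac L{L+d}}.$$
Write $T_k(2y-1)=\sum_{j=0}^kb_jy^j$. Its roots are positive, so its coefficients alternate in sign and $\sum_j|b_j|=T_k(3)\le6^k$. Define
$$z_j=\frac{j\lambda}{1-\rho j\lambda},\qquad g_j(x)=(1+\rho z_j)^{m/2}e^{-z_j\|x\|^2/2},\qquad g=\sum_{j=0}^kb_jg_j.$$
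Here $0\le z_j\le\sqrt{L/d}/50$. All three properties follow from the Gaussian integral
$$\mathbb Ee^{-z\|a+\sqrt vZ\|^2/2}=(1+vz)^{-m/2}\exp\Big(-\frac{z\|a\|^2}{2(1+vz)}\Big).$$

**Outlier components.** Since $z_j/(1+\rho z_j)=j\lambda$,
$$\mathbb Eg(a+\sqrt\rho Z)=T_k\big(2e^{-\lambda\|a\|^2/2}-1\big)\in[-1,1].$$

**Second moments.** For $v\ge1$,
$$\mathbb Eg_j(a+\sqrt vZ)^2\le\Big(\frac{(1+\rho z_j)^2}{1+2z_j}\Big)^{m/2}\le e^{d(sz_j+2z_j^2)}\le e^{0.021L}.$$
By Minkowski's inequality, the second moment of $g$ is at most $36^ke^{0.021L}\le n^{0.06}$.

**Clean component.** We have $\mathbb Eg_j(Z)=(1-sj\lambda)^{-m/2}=\mathbb Ee^{sj\lambda\|Z\|^2/2}$. Since $T_k$ is increasing and convex on $[1,\infty)$,
$$\Gamma=\mathbb E\,T_k\big(2e^{s\lambda\|Z\|^2/2}-1\big)\ge T_k(1+s\lambda m).$$
Now $s\lambda m\le L/(100k)\le2$, and $\operatorname{arsinh}y\ge y/\sqrt2$ on $[0,1]$. Using also $m\ge d/2$, we obtain
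$$\Gamma\ge\cosh(k\sqrt{s\lambda m})\ge\cosh(\sqrt A/200).$$
The claim follows from $\log\cosh y\ge\min\{y,y^2\}/4$ for $y\ge0$. ∎

### B.5. Proof of Lemma 3

Around each of the first $\lfloor n/2\rfloor$ observations, take a $(1/n)$-net of the ball of radius $2\sqrt d$. The nets can be chosen so that their union $Y$ satisfies
$$\log|Y|\le L+d\log(1+4n\sqrt d)\lesssim dL.$$
Each observation lies within $2\sqrt d$ of $\mu$ with probability at least $3(1-\delta)/4$. So, with probability at least $15/16$, some $y^*\in Y$ satisfies $\|y^*-\mu\|\le1/n$. Condition on such a first half of the sample.

Let $y'\in Y$ be at distance at least $\varepsilon$ from $y^*$, and write $G=G_{y^*,y'}$. Cauchy–Schwarz and the Gaussian $\chi^2$ divergence give
$$|\mathbb E_{\mu,\nu}G-\mathbb E_{y^*,\nu}G|\le\sqrt{W(e^{1/n^2}-1)}\le\beta/2.$$
Thus $\mathbb E_{\mu,\nu}G\ge\beta/2$.

Split the remaining observations into $J=\lceil8\log(16|Y|)\rceil$ blocks, each of size at least $n/(4J)$. This is possible for large $C_2$, because $\beta^2\le W$ implies $n\ge C_2dL$. Say that $y$ *beats* $y'$ if the average of $G_{y,y'}$ is positive on more than half of the blocks.

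By Chebyshev's inequality, a block average of $G$ is nonpositive with probability at most $16JW/(n\beta^2)\le1/4$. By Hoeffding's inequality and a union bound, $y^*$ beats all candidates at distance at least $\varepsilon$, except with probability $|Y|e^{-J/8}\le1/16$.

Output a candidate that beats all candidates at distance at least $\varepsilon$ from it, or $0$ if none exists. Two candidates cannot beat each other. On the good event, the output is therefore within $\varepsilon$ of $y^*$. ∎

## C. Proof of Theorem 2

In this section, implicit constants may depend on $d,\delta,t$ and a small parameter $\eta>0$. A hat denotes the Fourier transform. The function $M_d$ is continuous and increasing.

### C.1. Proof of infinite error above the threshold

**Lemma 4.** *For $t\ge0$ and $\eta>0$, there is a signed measure $\zeta$ on $\mathbb R^d$, with finite absolute moments of all orders, such that*
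$$\|\zeta\|_1\le M_d((1+\eta)^2t),\qquad\widehat\zeta(\xi)=e^{t\|\xi\|^2/2}\quad\text{for }\|\xi\|\le1.$$

Choose $\eta$ with $M_d((1+\eta)^3t)<\omega$. Apply Lemma 4 with $(1+\eta)t$ in place of $t$. Put $F^2=(1+\eta)L$, and let $\zeta_n$ be the image of $\zeta$ under $a\mapsto a/F$. The density $f$ of $\mathcal N(0,I)-\zeta_n*\gamma$ satisfies
$$\widehat f(\xi)=e^{-\|\xi\|^2/2}-\widehat\zeta(\xi/F)\,e^{-\rho\|\xi\|^2/2}.$$
This function is smooth and vanishes for $\|\xi\|\le F$. Its derivatives of order at most $d$ are $O((1+\|\xi\|)^de^{-\|\xi\|^2/2})$, uniformly for large $n$. Let $q$ be the probability density proportional to $(1+\|x\|^2)^{-d}$. Plancherel's theorem gives
$$\int\frac{f^2}{q}\lesssim\int_{\|\xi\|>F}(1+\|\xi\|)^{2d}e^{-\|\xi\|^2}\,d\xi\lesssim F^{3d}e^{-F^2}=o(1/n).$$

Use $\zeta_n$ in (9), with $Q$ of density $(q+q_y)/2$. The weight of $Q$ is a positive constant, and $q*\gamma\gtrsim q$. Therefore, uniformly in $y$,
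$$\chi^2(P_{0,\nu}\,\|\,P_{y,\nu'})\lesssim\int\frac{(f-f_y)^2}{q+q_y}\le4\int\frac{f^2}q=o(1/n).$$
The $n$-fold products have total variation distance $o(1)$, uniformly in $y$. Hence $R=\infty$ for large $n$. ∎

### C.2. Proof of the rate below the threshold

Here $\Lambda=O(1)$, so Theorem 1(a) gives the lower bound. For the upper bound, choose $\eta$ such that $t'=t/(1+\eta)^4$ satisfies $M_d(t')>\omega$.

Let $V$ have a smooth radial density supported in the ball of radius $\eta$, and put
$$u(a)=\cos(\|a\|)\,\mathbb E\cos\langle a,V\rangle.$$
The entire function $\cos\sqrt{z^\top z}$ is bounded in modulus by $e^{\|\operatorname{Im}z\|}$. By the Paley–Wiener theorem,
$$u(a)=\int\cos\langle a,\xi\rangle\,h(\xi)\,d\xi$$
for a smooth, real, even function $h$ supported in the ball of radius $1+\eta$. Define
$$\widetilde u(a)=\int\cos\langle a,\xi\rangle\,e^{t'\|\xi\|^2/2}h(\xi)\,d\xi.$$
Both $u$ and $\widetilde u$ vanish at infinity, and $|u|\le1$ on $\mathbb R^d$. Also,
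$$\widetilde u(0)=\mathbb E\,u(i\sqrt{t'}Z)=\mathbb E\big[\cosh(\sqrt{t'}\|Z\|)\cosh(\sqrt{t'}\langle Z,V\rangle)\big]\ge M_d(t')>\omega.$$

Put $F=\sqrt L/(1+\eta)^2$, so that $sF^2=t'$, and let
$$g(x)=\int\cos(F\langle x,\xi\rangle)\,e^{\rho F^2\|\xi\|^2/2}h(\xi)\,d\xi.$$
Then $\mathbb Eg(a+\sqrt\rho Z)=u(Fa)$ and $\mathbb Eg(a+Z)=\widetilde u(Fa)$. Once $\rho\le1+\eta$, we also have $\sup g^2\lesssim n^{1/(1+\eta)}$.

For $G_{y,y'}(x)=g(x-y)-g(x-y')$ and $b=F(y-y')$,
$$\mathbb E_{y,\nu}G_{y,y'}\ge(1-\delta)\big(\widetilde u(0)-\widetilde u(b)\big)-\delta\sup_a|u(a)-u(a+b)|.$$
One of $a$ and $a+b$ has norm at least $\|b\|/2$. Hence the supremum is at most $1+o(1)$ as $\|b\|\to\infty$. Since $(1-\delta)\widetilde u(0)>\delta$, there are constants $K,\beta>0$, independent of $n$, such that the mean is at least $\beta$ whenever $\|b\|\ge K$.

Lemma 3, with $W=O(n^{1/(1+\eta)})$, now gives $R\le K/F+1/n=O(L^{-1/2})$. ∎

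### C.3. Proof of Lemma 4

For $t=0$, take the unit mass at the origin. Otherwise put $\ell=1+\eta$ and $r_j=j\pi/\ell$. For $y>0$, the Fourier series of $v\mapsto\cosh(yv)$ on $[-\ell,\ell]$ is
$$\cosh(yv)=\sum_{j\in\mathbb Z}b_j(y)\cos(r_jv),\qquad b_j(y)=\frac{(-1)^j\,\ell y\sinh(\ell y)}{\ell^2y^2+j^2\pi^2}.$$
Evaluating at $v=\ell$ gives $\sum_j|b_j(y)|=\cosh(\ell y)$.

Let $U$ have a smooth even density supported in $[-\eta,\eta]$. Put $w_j=\mathbb E\cos(r_jU)$ and $H(y)=\mathbb E\cosh(yU)\ge1$. Replacing $v$ by $v+U$ and averaging gives, for $|v|\le1$,
$$\cosh(yv)=\sum_j\frac{w_jb_j(y)}{H(y)}\cos(r_jv).$$
With $Y=\sqrt t\,\|Z\|$, define
$$\zeta=\sum_jw_j\,\mathbb E\Big[\frac{b_j(Y)}{H(Y)}\Big]\operatorname{Law}(r_j\Theta).$$
Then $\|\zeta\|_1\le\mathbb E\cosh(\ell Y)=M_d(\ell^2t)$. All absolute moments are finite, because $w_j$ decays faster than every power of $|j|$. For $\|\xi\|\le1$, substituting $v=\langle\xi,\Theta\rangle$ gives
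$$\widehat\zeta(\xi)=\mathbb E\cosh(Y\langle\xi,\Theta\rangle)=\mathbb E\cosh(\sqrt t\langle\xi,Z\rangle)=e^{t\|\xi\|^2/2}.$$
This is the required transform. ∎

## D. Proofs for Section 4

### D.1. Proof of Proposition 1

Translate so that $\mu=0$. Let $p$ be the density of (1), and put $h(x)=\langle x,a\rangle$. The function $J(x)=h(x)(p(x)-p(-x))/2$ is positive almost everywhere, and $\int_Ehp=\int_EJ$ whenever $E=-E$. By absolute continuity, there is $\eta>0$ such that
$$E=-E\ \text{ and }\ \int_Ep\ge\alpha/2\quad\Longrightarrow\quad\int_Ehp\ge\eta.\tag{16}$$
Choose $b>0$ such that, for all $\|m\|\le b$,
$$\int(1+|h(x)|)\,|p(x+m)-p(x)|\,dx\le\min\{\alpha,\eta\}/4.\tag{17}$$

Theorem 1 of Rousseeuw & Van Driessen (1999) concerns a $K$-subset with nonsingular covariance. Replacing it by the $K$ points nearest to its mean, in its Mahalanobis distance, cannot increase the covariance determinant. Equality forces the mean and covariance to stay the same.

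Almost surely, all $K_n$-subsets have nonsingular covariance once $K_n>d$. Thus $\widehat\mu_n$ is the average of $K_n$ sample points consisting of those inside an open ellipsoid $\widehat\mu_n+E_n$, with $E_n=-E_n$, and some on its boundary.

Open and closed ellipsoids form a VC class. The strong law therefore holds uniformly over them for the integrands $1$, $h$ and $|h|$. In particular, boundary points contribute $o(1)$. Along any subsequence with $\|\widehat\mu_n\|\le b$, we obtain
$$\int_{E_n}p(x+\widehat\mu_n)\,dx\to\alpha,\qquad\int_{E_n}h(x)\,p(x+\widehat\mu_n)\,dx\to0.$$
These limits contradict (16) and (17). Hence $\|\widehat\mu_n\|>b$ eventually, almost surely. ∎

### D.2. Proof of Corollary 1

Use the two hypotheses $\mu=\pm\varepsilon e_1$ from (8). Their Bayes boundaries are $x_1=1\pm\varepsilon/2$, so their Bayes rules disagree on the slab $|x_1-1|\le\varepsilon/4$. On this slab, under either hypothesis, the first-coordinate densities of the two classes differ by at least a constant times $\varepsilon$. The other coordinates have the same law in both classes.

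It follows that the two excess errors of any fixed classifier sum to at least $c_3\varepsilon^2$, for an absolute $c_3>0$. The two training laws are within $1/4$ in total variation. Under one of them, the excess error is therefore at least $c_3\varepsilon^2/2$ with probability at least $3/8$. ∎
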